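# What Is a Trajectory Preview Worth? A Cube-Root Law for Learning from Late Human Interventions

Claude

*Autonomous unpublished manuscript*

## Abstract

Displaying an agent's planned trajectory lets a human take over before a mistake is executed. When the preview is shorter than the human's reaction time, the takeover comes late, and the agent is not told which action caused it. We determine how many interventions this costs. We assume finitely many actions, exactly predicted deterministic dynamics, and a known class of $N$ deterministic policies containing the human's. The human may ignore any deviation, never objects to their own action, and has i.i.d. reaction times.

Suppose reaction times exceed the preview by at most $d$ steps. For a fixed number of actions and large $d$ and $N$, the minimax expected number of interventions is $\exp(\tilde\Theta(d^{1/3}))\ln N$. Our algorithm needs only the bound on the reaction time, while the lower bound holds even if its law is known. Adversarially timed takeovers, by comparison, cost $\exp(\Omega(d))\ln N$. For each known law with finite mean and monotone Fourier modulus, we also determine the exponent at every preview length, up to logarithmic terms. The results concern intervention counts, and the algorithms enumerate the policy class.

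## 1 Introduction

Interactive imitation learning (IIL) trains an agent under a human who takes control when something looks wrong [2, 3]. Every takeover costs human effort, so the number of takeovers is a basic measure of an IIL method.

Cai, Peng and Zhou [1] reduce this effort with Predictive Preference Learning (PPL). It displays the agent's predicted trajectory and spreads each intervention over several time steps. Their theorem bounds the performance gap by distribution shift, label error and optimization error, but it does not count interventions. Two questions remain. How many interventions does a preview of $H$ steps save? And how should one intervention be attributed to the steps around it?

We answer these questions in a model that includes the human's reaction time. A timely takeover demonstrates the right action where the agent was about to go wrong. A late takeover may reveal only a time stamp. That stamp is ambiguous because the reaction time is random and because the human tolerates some deviations, by a rule the agent does not know.

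We make three contributions.

1. **A cube-root law.** With $K$ actions and reaction times exceeding the preview by at most $d\ge C\ln^2K$, the cost per unit of $\ln N$ is $\exp((d\ln K)^{1/3})$ for large $N$, up to a factor $O(\ln d)$ in the exponent.
2. **Blind credit assignment.** The upper bound is attained without knowing the reaction-time law or the intervention rule. It does not depend on the number or length of the episodes.
3. **The value of a preview for a given supervisor.** For a known law with finite mean and monotone Fourier modulus, an explicit formula gives the exponent up to logarithmic terms. For inverse Gaussian reaction times with mean and standard deviation $\mu$, it is $\min\{\mu^{1/4},\mu/H\}$ for $H\le\mu$.

## 2 Related Work

**Learning from Human Interventions.** HG-DAgger [2] imitates the human's corrections, and Expert Intervention Learning [3] also penalizes a window before the takeover. TAMER [4] distributes feedback over past actions according to a delay density. Zhu, Meger and Dudek [5] show empirically that delayed interventions harm learning, and use hindsight reports of the delay. ARISE [6] previews action chunks and gives an identity for the task cost of postponing a takeover. We study the minimax number of interventions.

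**Delayed and Ambiguous Feedback.** The closest theory is the delayed, ambiguous reinforcement model of Auer and Long [8]. After $r$ predictions, the learner hears only whether one of them was wrong. For binary labels, Feng et al. [9] show that the worst-case mistake bound is about $2^r\ln N$. We show that independent random timing reduces the exponent from linear to a cube root. Bandits with anonymous delayed rewards [10, 11] allow the learner to hold an arm until its effects arrive. That option is unavailable when the correct action changes along a trajectory.

**Techniques.** We use halving [7] and importance-weighted multiplicative updates [12]. Lemma E.4 is an arc estimate in the style of Borwein and Erdélyi [13]. Such estimates also give the exponent $1/3$ in mean-based trace reconstruction [14, 15]. Lemma E.5 uses the cross relation from blind channel identification [16]. The quadratically spaced nodes in our lower bound come from Güntürk's sigma-delta quantizers [17].

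## 3 Problem Formulation

The environment has countably many states, $K\ge2$ actions and known deterministic transitions. Episodes have finite lengths and arbitrary initial states. The agent knows a class $\Pi$ of at most $N$ deterministic policies, where $N\ge2$, and the human policy $\pi_h$ belongs to $\Pi$.

**Trajectory Preview.** The agent chooses action $a_j$ at time $j-H$, when the pair $(s_j,a_j)$ is displayed. It executes the action at time $j$. The case $H=0$ is ordinary human gating.

**Intervention Model.** Each displayed pair raises an alarm with probability $I(s_j,a_j)$. The function $I$ is unknown and arbitrary, except that $I(s,\pi_h(s))=0$. If step $\tau$ raises the first alarm, the human intervenes at time
$$t=\tau-H+\Delta .$$
The reaction time $\Delta\in\{0,1,\dots\}$ is drawn from a law $\nu$, independently of everything else.

The agent observes $t$, even if the episode has ended, but never observes $\tau$. It plans no step beyond $t+H$. If the episode has not ended, the human demonstrates $\pi_h$ from $s_{\max(t,0)}$ to its end. The intervention is *timely* if $\Delta\le H$ and *late* otherwise. We write $p=\Pr(\Delta\le H)$.

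**Intervention Complexity.** Let $M_\nu(N)$ be the least bound on the expected total number of interventions that is achievable in every environment and class when $\nu$ is known. The bound must hold for all $\pi_h$, all $I$ and all finite sequences of episodes. Define $M_D(N)$ likewise when the agent knows only that $\nu$ is supported on $\{0,\dots,D\}$. Throughout, $c$ and $C$ denote positive absolute constants.

## 4 Method

### 4.1 Blind Credit Assignment (BCA)

**Exploration in Blocks.** The agent holds a probability vector $w$ on $\Pi$, a block length $g$ and a threshold $\delta\le1/K$. Block $b\ge0$ consists of steps $bg,\dots,bg+g-1$. At the start of each block, every policy is *active* with score $1$. At a state $s$ with active set $V$, put $V_a=\{\pi\in V:\pi(s)=a\}$ and do the following.

1. *Park* each $V_a$ with $w(V_a)<\delta w(V)$. Its members become inactive and keep their scores.
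2. Draw one of the remaining actions $a$ with probability $\pi_n(a)\propto w(V_a)$.
3. Divide the scores in $V_a$ by $\pi_n(a)$. All other active policies get score $0$ and become inactive.

Let $\rho_b(\pi)$ be the last score in block $b$, or $1$ if that block is never begun. Let $\rho_b^\tau(\pi)$ be the same quantity with planning stopped just after step $\tau$.

**Credit Profiles.** Write $\mathbb 1_x$ for the unit mass at $x$. In an episode with an alarm, define
$$\xi_\pi=\sum_{b:\,bg\le\tau}(1-\rho_b^\tau(\pi))\,\mathbb 1_{\tau-bg},\qquad z_\pi=\sum_{b\ge0}(1-\rho_b(\pi))\,\mathbb 1_{t-bg}.$$
The agent can compute $z_\pi$ but not $\xi_\pi$. On average, $z_\pi$ is $\xi_\pi$ convolved with the law of $\Delta-H$.

The profiles $\xi_\pi$ have $w$-average zero. Yet a suitable linear functional of $\xi_{\pi_h}$ is at least $1$, up to a correction for parking (Lemma E.1). Estimating that functional therefore lets multiplicative updates move weight toward $\pi_h$.

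**Removing an Unknown Delay.** All profiles pass through the same unknown convolution. Two observed profiles thus reveal the ratio of the Laplace transforms of their hidden profiles, unless both transforms are tiny. BCA first searches for a reference profile whose transform is not tiny. It guesses two values of that transform, and then decodes every later profile against the reference. A failed attempt exhausts its budget and is restarted. Appendix B gives the full algorithm.

### 4.2 Analysis

If $H\ge D$, every intervention is timely and $M_D(N)\le\log_2N$ (Lemma E.3). Our main theorem treats shorter previews.

**Theorem 4.1 (Cube-Root Law).** *Let $d=D-H\ge C\ln^2K$ and $\ell=(d\ln K)^{1/3}$.*

*(a) For every $N\ge2$, BCA attains*
$$M_D(N)\le\exp(C\ell\ln d)\,\ln N .$$

*(b) There is a law $\nu$ on $\{0,\dots,D\}$ such that, for every $N\ge K^d$,*
$$M_D(N)\ge M_\nu(N)\ge\exp(c\ell)\,\ln N .$$

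The exponent balances two costs. Testing a policy on a whole block costs about $K^g$. Reading the outcome through the delay costs about $\exp(\sqrt{d/g})$. The square root arises because an action cannot affect an earlier alarm, so $\xi_\pi$ is a one-sided sequence.

Independence of the reaction time is essential. Suppose $\pi_h$ plays a secret string in $[K]^d$, and every wrong plan is interrupted at time $d$. Then $\Delta\le D$ still holds, but the agent learns only that its plan was wrong. It needs $(K^d-1)/2$ interventions on average for each independent secret.

We next consider a fixed law with finite mean. Let $\hat\nu(\omega)=\mathbb Ee^{i\omega\Delta}$. Choose an integer $\mu_0$ minimizing $\mathbb E|\Delta-\mu_0|$, and put $\sigma=\max\{1,\mathbb E|\Delta-\mu_0|\}$. Define
$$\ell_+=\min\{\ell\ge1:\ |\hat\nu|\ge e^{-\ell}\text{ on }[0,\ell^{-2}]\},$$
$$\ell_-=\sup\big(\{1\}\cup\{\ell\ge1:\ |\hat\nu|\le e^{-\ell}\text{ on }[\ell^{-2},\pi]\}\big).$$
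If $|\hat\nu|$ is nonincreasing on $[0,\pi]$, these indices coincide. They equal the solution $\ell\ge1$ of $|\hat\nu(\ell^{-2})|=e^{-\ell}$, or $1$ if there is none.

**Theorem 4.2 (Value of a Preview).** *For every law $\nu$ with finite mean, every $H\ge0$ and all sufficiently large $N$,*
$$(K\sigma)^{-C}\exp\!\big(c\min\{\ell_-,\ln(1/p)\}\big)\le\frac{M_\nu(N)}{\ln N}\le\min\Big\{\frac2p,\ \exp\!\big(C\ell_+\ln^2(K\sigma)\big)\Big\}.$$
*The upper bound holds for all $N\ge2$. We read $1/0$ as $\infty$.*

When the indices coincide, one of two strategies is thus optimal up to logarithmic terms in the exponent. The agent can wait for timely demonstrations, or it can decode the time stamps.

Since $|\hat\nu(\omega)|\ge1-\sigma|\omega|$, every law has $\ell_+\le\sqrt{2\sigma}$. So the cost of a known law is bounded in terms of its spread and $K$, however long the mean delay is.

These counts also control performance without supervision. Suppose initial states are i.i.d. and every failing plan raises an alarm. Then the policy used in a uniformly chosen one of $n$ training episodes fails with probability at most $M/n$, where $M$ is the relevant upper bound.

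## 5 Examples

Fix $K$ and let $\mu$ be large. For each law below, Theorem 4.2 gives
$$c\Psi-O(\ln\mu)\le\ln\frac{M_\nu(N)}{\ln N}\le O(\Psi\ln^2\mu)$$
for large $N$. Appendix D contains the calculations.

| Reaction time | Preview range | Exponent $\Psi$ |
|---|---|---|
| Poisson with mean $\mu$ | $0\le H\le\mu-\sqrt\mu$ | $\min\{\mu^{1/5},(\mu-H)^2/\mu\}$ |
| $\lceil\mu Z\rceil$, with $Z$ inverse Gaussian of mean and variance $1$ | $0\le H\le\mu$ | $\min\{\mu^{1/4},\mu/H\}$ |

Both laws have a preview threshold. For the inverse Gaussian law, $\Psi$ does not fall until $H$ reaches $\mu^{3/4}$. For the Poisson law, it does not fall until $H$ is within $\mu^{3/5}$ of the mean.

## 6 Conclusion

In this model, a preview that covers the reaction time allows learning with $\log_2N$ interventions. A preview that falls $d$ steps short raises the minimax count by a factor $\exp(\tilde\Theta(d^{1/3}))$ for fixed $K$, whether or not the reaction-time law is known.

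**Limitations.** Logarithmic gaps remain in the exponents. The algorithms are not computationally efficient, and we report no experiments. Our preview is the agent's actual plan, whereas PPL extrapolates one action, and we do not analyze PPL's loss. The lower bounds use worst-case environments and intervention rules. Continuous actions, false alarms and state-dependent reaction times are not covered.

## References

[1] H. Cai, Z. Peng, B. Zhou. Predictive preference learning from human interventions. NeurIPS, 2025.

[2] M. Kelly, C. Sidrane, K. Driggs-Campbell, M. Kochenderfer. HG-DAgger: Interactive imitation learning with human experts. ICRA, 2019.

[3] J. Spencer et al. Learning from interventions: Human-robot interaction as both explicit and implicit feedback. RSS, 2020.

[4] W. B. Knox, P. Stone. Interactively shaping agents via human reinforcement: The TAMER framework. K-CAP, 2009.

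[5] X. Zhu, D. Meger, G. Dudek. Improving policy learning from delayed interventions. arXiv:2610.17298.

[6] Y. Fang, H. Xue, C. Lu, C. Wen. ARISE: Augmented-reality intervention with action preview and spatial editing for robot policy adaptation. arXiv:2612.00146.

[7] N. Littlestone. Learning quickly when irrelevant attributes abound. Machine Learning, 1988.

[8] P. Auer, P. Long. Structural results about on-line learning models with and without queries. Machine Learning, 1999.

[9] R. Feng, J. Geneson, A. Lee, E. Slettnes. Sharp bounds on the price of bandit feedback for several models of mistake-bounded online learning. arXiv:2209.01366.

[10] C. Pike-Burke, S. Agrawal, C. Szepesvári, S. Grünewälder. Bandits with delayed, aggregated anonymous feedback. ICML, 2018.

[11] N. Cesa-Bianchi, C. Gentile, Y. Mansour. Nonstochastic bandits with composite anonymous feedback. COLT, 2018.

[12] P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire. The nonstochastic multiarmed bandit problem. SIAM J. Comput., 2002.

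[13] P. Borwein, T. Erdélyi. Littlewood-type problems on subarcs of the unit circle. Indiana Univ. Math. J., 1997.

[14] A. De, R. O'Donnell, R. Servedio. Optimal mean-based algorithms for trace reconstruction. STOC, 2017.

[15] F. Nazarov, Y. Peres. Trace reconstruction with $\exp(O(n^{1/3}))$ samples. STOC, 2017.

[16] G. Xu, H. Liu, L. Tong, T. Kailath. A least-squares approach to blind channel identification. IEEE Trans. Signal Process., 1995.

[17] C. S. Güntürk. One-bit sigma-delta quantization with exponential accuracy. Comm. Pure Appl. Math., 2003.

## A Notations

We write $\mathbb E_w$ for an average over $\pi\sim w$, and $\hat h(\omega)=\sum_xh(x)e^{i\omega x}$. The history through the alarm is $\mathcal F_\tau$. Put $R=\delta^{-g}$.

Let $\rho_b^*(\pi)\ge1$ be the largest score of $\pi$ in block $b$. Let $\rho_b^{\rm p}(\pi)$ equal $\rho_b(\pi)$ if $\pi$ was parked in that block, and $0$ otherwise.

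A *target with bound $A$* is a sequence $f\le A$ on $\{0,1,\dots\}$ such that
$$f(x)\le0\quad(x\ge g),\qquad \sum_{k\ge0}f(x+kg)\ge1\quad(0\le x<g).$$

The rest of this section is specific to Theorem 4.1(a).

**Parameters.** Set
$$g=\Big\lceil\Big(\frac d{\ln^2K}\Big)^{1/3}\Big\rceil,\quad u_0=\frac{\ln 4g}{g},\quad\theta=\frac{\ln d}{\sqrt{gd}},\quad A=32g^3,\quad\delta=\frac1{240AdK},$$
$$\gamma=\frac1{36000g^3d^2},\quad\kappa=\frac1{56d^2},\quad\epsilon=\frac{\kappa\gamma^2}{3072g^3},\quad\eta=\frac13\exp\Big(-\frac{2\pi u_0}\theta\ln\frac2\epsilon-2\pi\theta d\Big),$$
$$U=\frac{1200dRg^3}\gamma,\quad\zeta=\frac{10^{-4}}U,\quad B=\Big\lceil\Big(\frac{4dR}{\eta\zeta}\Big)^2\Big\rceil,\quad p_0=\frac\zeta{2B}.$$
The assumption on $d$ gives $g\le d$ and $1/d\le\theta\le\min\{1,u_0/2\}$. Also $g\ln K\le2\ell$ and $\sqrt{d/g}\le\ell$. Hence
$$1/\epsilon\le d^C,\qquad R,\ 1/\eta,\ U,\ B,\ 1/p_0\le\exp(C\ell\ln d).\tag{1}$$

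For sequences on $\{0,1,\dots\}$, put
$$\|\phi\|=\sum_x|\phi(x)|e^{-\theta x},\qquad\mathcal L\phi(u)=\sum_x\phi(x)e^{-ux}.$$
This norm is submultiplicative under convolution, and $|\mathcal L\phi(u)|\le\|\phi\|$ for $u\ge\theta$.

**Targets.** For $u\in[u_0,2u_0]$, the sequence $f_u(x)=2(g-x)e^{u(g-x)}$ is a target with bound $A$. Indeed, for $0\le x<g$ we have $2e^{u(g-x)}\le f_u(x)\le A$, while
$$\sum_{k\ge1}|f_u(x+kg)|\le2e^{u(g-x)}\sum_{k\ge1}kg(4g)^{-k}\le e^{u(g-x)}.$$
The average $f_J$ of $f_u$ over an interval $J=[u_1,u_2]\subseteq[u_0,2u_0]$ is therefore a target too. Integrating in $u$ gives
$$\langle\phi,f_J\rangle=\frac2{|J|}\big(e^{u_2g}\mathcal L\phi(u_2)-e^{u_1g}\mathcal L\phi(u_1)\big),$$
so
$$|\langle\phi,f_J\rangle|\le\frac{64g^2}{|J|}\max_{i=1,2}|\mathcal L\phi(u_i)|.\tag{2}$$

**Batches.** A *batch* runs block exploration with fixed $w$ until $B$ interventions have occurred. Let $\operatorname{avg}$ denote the average over those interventions. Put $\bar\xi_\pi=\operatorname{avg}\xi_\pi$, and let $\bar z_\pi$ be $\operatorname{avg}z_\pi$ restricted to $x\ge0$. The agent computes
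$$m_\pi=1+\operatorname{avg}\sum_{b:\,bg\le t}\rho_b^*(\pi)e^{-\theta(t-d-bg)_+},\qquad\beta_\pi=A\operatorname{avg}\sum_{b:\,0\le t-bg<d+g}\rho_b^{\rm p}(\pi),$$
and $Y_\pi=\bar z_\pi/m_\pi$. The exponentials in the first sum total at most $3d$. The second sum has at most $3d/g$ terms. Lemma E.1 therefore gives
$$\mathbb E_wm_\pi\le7d^2,\qquad\mathbb E_w\beta_\pi\le\tfrac1{80},\qquad m_\pi\le4dR,\qquad\beta_\pi\le96g^2dR.\tag{3}$$

**Explanations.** A triple $(\nu',\phi,\psi)$ *explains* a pair $(Y,Y')$ if $\nu'$ is a law on $\{0,\dots,d\}$ and
$$\|\phi\|,\|\psi\|\le1,\qquad\|Y-\phi*\nu'\|\le\eta,\qquad\|Y'-\psi*\nu'\|\le\eta.$$
A policy $\pi$ *dominates $\pi'$ at $u$* if some explanation of $(Y_\pi,Y_{\pi'})$ has $|\mathcal L\phi(u)|\ge\gamma$ and $|\mathcal L\psi(u)|\le\gamma/2$.

## B Algorithm

**Algorithm 1 (BCA).** Repeat the following *attempt*, each time from scratch.

1. **Halving.** Follow the plurality of the policies consistent with the demonstrations, until $n_0=\lceil2p_0^{-1}\log_2N\rceil$ interventions have occurred.

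2. **Reference search.** Start from uniform $w$ and run $n_1=\lfloor2\log_2N\rfloor+1$ batches. After each batch, multiply the weights of *special* policies by $4$ and normalize. A policy $\pi$ is special if at least one of the following holds:
   - $m_\pi>280d^2$;
   - $\beta_\pi>1/2$;
   - at some $u\in\{u_0,2u_0\}$, it dominates policies of total weight at least $0.95$.

3. **Guess.** Pick one of those batches uniformly, draw $\pi$ from the weights used in it, and store $Y=Y_\pi$. Pick uniformly one of the two intervals $J=[u_1,u_2]$ of length $\gamma/(4g)$ at the ends of $[u_0,2u_0]$. Pick $v_1,v_2$ independently and uniformly from $\epsilon\mathbb Z\cap[-1,1]$.

4. **Learning.** Reset $w$ to uniform and run $n_2=\lceil64U^2\ln N\rceil$ batches. After each batch, choose for every $\pi$ an explanation $(\nu',\phi,\psi)$ of $(Y_\pi,Y)$ with $|\mathcal L\psi(u_i)-v_i|\le\epsilon$ for $i=1,2$. Take $\phi=0$ if none exists. Set
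$$X(\pi)=m_\pi\big(\langle\phi,f_J\rangle+\kappa\big)+\beta_\pi.$$
Multiply $w(\pi)$ by $1+X(\pi)/(8U^2)$ and normalize.

## C Proof of Theorem 4.1

**Proof of (a).** We show that, given the past, each attempt remains unfinished at the end of training with probability at least $c\epsilon^2$.

If $p\ge p_0$, Lemma E.3 and Markov's inequality show that step 1 finishes with probability at most $1/2$.

Suppose $p<p_0$. If step 2 finishes with probability at most $1/2$, there is nothing to prove. Otherwise, Lemma C.2 shows that step 3 makes a valid guess with probability at least $c\epsilon^2$. By Lemma C.3, step 4 then remains unfinished with probability at least $1/2$.

The expected number of attempts is therefore at most $C\epsilon^{-2}$. Each uses at most $n_0+(n_1+n_2)B$ interventions, so (1) gives the bound. ∎

**Proof of (b).** We apply Lemma C.4 with $m=\lfloor\ell/10\rfloor$, $g=\lceil m/\ln K\rceil$ and $T=32gm^2$. The assumption on $d$ makes $m$ large and at least $\ln K$. Thus $g\le2m/\ln K\le3m$.

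Let $\Delta$ be $H+T$ plus a sum of $m$ independent variables, each uniform on $\{0,\dots,400gm-1\}$. Then
$$T\le\Delta-H\le432gm^2\le864m^3/\ln K\le d.$$
For $1/(44gm)\le|\omega|\le\pi$,
$$|\hat\nu(\omega)|\le\Big(\frac\pi{400gm|\omega|}\Big)^m\le e^{-m}.$$
The sequences $S_j$ of Lemma C.4 therefore satisfy $\|S_j*\nu\|_\infty\le\sup|\hat S_j\hat\nu|\le3e^{-m}$. Each $S_j*\nu$ has at most $Cm^3$ nonzero entries, so the quantity $\chi$ in that lemma is at most $Cm^3e^{-m}$. Since $T\ln K\le64m^3$ and $T\le d$, the lemma gives (b). ∎

In the next three lemmas, assume $p<p_0$. Let $\nu^\circ$ be the law of $\Delta-H$ given $\Delta>H$. Call $\pi$ *accurate* in a completed batch if all of that batch's interventions are late and
$$\|\bar z_\pi-\bar\xi_\pi*\nu^\circ\|\le\eta.$$
Put $\phi_\pi=\bar\xi_\pi/m_\pi$.

**Lemma C.1 (Accuracy of a Batch).** *Given the past, for each $\pi$, the probability that the next batch is completed with $\pi$ inaccurate is at most $\zeta$. An accurate $\pi$ satisfies $\|\phi_\pi\|\le1$ and $\|Y_\pi-\phi_\pi*\nu^\circ\|\le\eta$. If $\pi_h$ is accurate, then $\langle\bar\xi_{\pi_h},f_J\rangle+\beta_{\pi_h}\ge1$ for every $J$.*

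*Proof.* Draw the batch's $B$ reaction times in advance. They are all late except with probability $Bp\le\zeta/2$. Condition on their being late.

By Lemma E.1(ii), for each $x$ the terms $z_\pi(x)-(\xi_\pi*\nu^\circ)(x)$ are martingale differences with conditional variance at most $R^2$. There are at most $B$ of them, so their sum has second moment at most $BR^2$. Since $\sum_{x\ge0}e^{-\theta x}\le2d$,
$$\mathbb E\big[\|\bar z_\pi-\bar\xi_\pi*\nu^\circ\|\,;\ \text{completed}\big]\le2dR/\sqrt B\le\eta\zeta/2.$$
Markov's inequality proves the first claim.

A late intervention has $t-d\le\tau<t$. Also $|1-\rho_b^\tau|\le\rho_b^*$. Hence $\|\bar\xi_\pi\|\le m_\pi$, and $m_\pi\ge1$ gives the second claim. The block containing $\tau$ occurs in the sum defining $\beta_\pi$, so Lemma E.1(iii) gives the third. ∎

Call the guess in step 3 *valid* if some $\psi^*$ satisfies, for $i=1,2$,
$$\|\psi^*\|\le1,\quad\|Y-\psi^**\nu^\circ\|\le\eta,\quad|\mathcal L\psi^*(u_i)|\ge\gamma/4,\quad|\mathcal L\psi^*(u_i)-v_i|\le\epsilon.$$

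**Lemma C.2 (Finding a Reference).** *If step 2 finishes with probability greater than $1/2$, then a valid guess is made with probability at least $c\epsilon^2$.*

*Proof Sketch.* Few policies are special, so $\pi_h$ cannot be special in almost every batch. When it is not special, many policies have profiles that can serve as a reference.

*Proof.* Two policies cannot dominate each other at the same $u$. Otherwise, two explanations of the same pair would give a determinant of magnitude at least $\gamma^2-\gamma^2/4>\epsilon$, contrary to Lemma E.5.

Fix $u$, and let $q$ be the weight of the policies that dominate weight at least $0.95$. Counting ordered pairs within this set gives $q(q-0.05)\le q^2/2$, so $q\le0.1$. By (3), the special policies have total weight at most
$$\tfrac1{40}+\tfrac1{40}+2(0.1)=\tfrac14.$$
Each normalizing factor is thus at most $2$. If step 2 finishes and $\pi_h$ is special $k$ times, then $4^k/N\le2^{n_1}$. Hence $k<3n_1/4$.

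Call a batch *good* if $\pi_h$ is accurate and the inaccurate policies have weight at most $0.01$. By Lemma C.1, a given batch is completed but not good with probability at most $101\zeta$. So with probability at least $1/8-101\zeta\ge0.1$, step 3 selects a good batch in which $\pi_h$ is not special.

In such a batch, $\langle\bar\xi_{\pi_h},f_{[u_0,2u_0]}\rangle\ge1/2$ and $m_{\pi_h}\le280d^2$. By (2) and $u_0\ge1/g$, some $u\in\{u_0,2u_0\}$ has $|\mathcal L\phi_{\pi_h}(u)|\ge\gamma$.

Accurate policies of total weight at least $0.04$ are not dominated by $\pi_h$ at this $u$. For each such $\pi$, the triple $(\nu^\circ,\phi_{\pi_h},\phi_\pi)$ explains $(Y_{\pi_h},Y_\pi)$. Therefore $|\mathcal L\phi_\pi(u)|>\gamma/2$.

On $[u_0,2u_0]$ we have $|(\mathcal L\phi_\pi)'|\le\sup_{x\ge0}xe^{-u_0x/2}\le g$. So $|\mathcal L\phi_\pi|\ge\gamma/4$ throughout the candidate interval adjacent to $u$. That interval and suitable $v_1,v_2$ are chosen with probability at least $\epsilon^2/18$. The guess is then valid with $\psi^*=\phi_\pi$. ∎

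**Lemma C.3 (Learning from a Reference).** *After a valid guess, step 4 finishes with probability at most $1/2$.*

*Proof.* Let $\pi$ be accurate. The triple $(\nu^\circ,\phi_\pi,\psi^*)$ is an admissible choice in step 4, so some explanation $(\nu',\phi,\psi)$ is chosen. At $u_1$ and $u_2$, Lemma E.5 and validity give
$$|\mathcal L\phi\,\mathcal L\psi^*-\mathcal L\phi_\pi\,\mathcal L\psi|\le\epsilon,\qquad|\mathcal L\psi-\mathcal L\psi^*|\le2\epsilon.$$
Thus $|\mathcal L\phi-\mathcal L\phi_\pi|\le12\epsilon/\gamma$ at both points. By (2), $|\langle\phi-\phi_\pi,f_J\rangle|\le\kappa$.

Put $X^\circ(\pi)=\langle\bar\xi_\pi,f_J\rangle+\beta_\pi$. Every accurate policy then satisfies
$$X^\circ(\pi)\le X(\pi)\le X^\circ(\pi)+2\kappa m_\pi.$$
For all policies, (2), (3) and $\|\bar\xi_\pi\|\le2dR$ give $|X|,|X^\circ|\le U$. Since $\mathbb E_w\bar\xi_\pi=0$,
$$\mathbb E_w[X^\circ+2\kappa m_\pi]\le\tfrac1{80}+\tfrac14.$$

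Let $Q$ be the weight of the inaccurate policies, plus $1$ if $\pi_h$ is inaccurate. Set $Q=0$ for an uncompleted batch. Lemma C.1 gives $\mathbb EQ\le2\zeta$. In every completed batch, it also gives
$$X(\pi_h)-\mathbb E_wX\ge\tfrac12-2UQ.$$
If all $n_2$ batches are completed, Lemma E.2 forces $\sum Q\ge n_2/(8U)$. This has probability at most $16U\zeta<1/2$. ∎

**Lemma C.4 (Hard Instance).** *Let $g,m\ge1$ be integers and $T=32gm^2$. There are sequences $S_0,\dots,S_{g-1}$ supported in $[0,T]$ with*
$$\|S_j\|_1\le3,\qquad|\hat S_j(\omega)|\le e^{-m}\quad\text{for }|\omega|\le\frac1{44gm},$$
*such that the following holds for every $\nu$. If*
$$\chi:=32m^2K^{-g}+2e^{-m}+\max_j\|S_j*\nu\|_1+\Pr(\Delta<H+T)\le\tfrac12,$$
*then $M_\nu(N)\ge\ln N/(16\chi T\ln K)$ for all $N\ge K^T$.*

*Proof Sketch.* The human considers only the first mistake in each block. Later alarm probabilities compensate for its position, so the takeover time has almost the same law for every typical plan.

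*Proof.* **Interpolation.** For $0\le j<g$, let $\lambda_0(j),\dots,\lambda_m(j)$ be the values at $0$ of the Lagrange basis for the nodes $j,16g\cdot1^2,\dots,16gm^2$. Then $\lambda_0(j)>0$. For $i\ge1$,
$$|\lambda_i(j)|=\frac j{16gi^2-j}\cdot\frac{2(m!)^2}{(m-i)!(m+i)!}\le\frac2{15i^2}e^{-i^2/(2m)}.\tag{4}$$
Here we used $(m!)^2/((m-i)!(m+i)!)=\prod_{k=1}^i(1-i/(m+k))$. Define
$$S_j=\mathbb 1_0-\lambda_0(j)\mathbb 1_j-\sum_{i=1}^m\lambda_i(j)\mathbb 1_{16gi^2}.$$
The $\lambda_i(j)$ sum to $1$, and $\sum_{i\ge1}2/(15i^2)<1/4$. So $S_j$ has total mass zero and $\|S_j\|_1\le3$. Lemma E.6 gives $|\hat S_j(\omega)|\le(16gm|\omega|)^{m+1}$, which implies the stated Fourier bound.

**The human.** An episode has $n=32m^2$ blocks of length $g$. The state records the previous actions. The human policy plays a secret string in $[K]^T$, chosen uniformly, and $\Pi$ consists of all such strings.

Let $j_b$ be the offset of the agent's first mistake in block $b$. Set $j_b=0$ if there is no mistake or if $b\ge n$. For $b\ge0$, define
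$$q_b=(1-e^{-1/(32m)})e^{-b/(32m)},$$
$$r_b=q_b+\sum_{1\le i\le m,\ 16i^2\le b}\lambda_i(j_{b-16i^2})\,r_{b-16i^2},\qquad c_b=\lambda_0(j_b)r_b.$$
We have $q_{b-16i^2}=q_be^{i^2/(2m)}$. Induction using (4) gives $|r_b-q_b|\le q_b/3$, so $c_b>0$. The recursion also gives
$$\sum_bq_b\mathbb 1_{bg}-\sum_bc_b\mathbb 1_{bg+j_b}=\sum_br_b\,\mathbb 1_{bg}*S_{j_b}.\tag{5}$$
Taking total masses shows that $\sum_bc_b=1$.

At the first mistake in block $b$, raise an alarm with probability $c_b/(1-\sum_{b'<b}c_{b'})$. Raise no other alarms. This probability lies in $[0,1]$ and depends only on the secret and the actions so far, so it defines an admissible $I$.

**Indistinguishability.** Within an episode, the agent learns nothing before a takeover except that none has occurred. After fixing its random choices, we may therefore regard its whole plan as chosen at the start.

If that plan has a mistake in every block, then $\tau=bg+j_b$ with probability $c_b$ for each $b<n$. No alarm occurs with probability $\sum_{b\ge n}c_b\le2e^{-m}$.

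Consider an auxiliary run in which every episode returns $t=bg-H+\Delta$, with a fresh $b\sim q$ and no demonstration. Stop that run if $t<T$. Its plans are independent of the secret, so each has a mistake-free block with probability at most $nK^{-g}$.

For every other plan, (5) shows that the real and auxiliary laws of $t$ differ in total variation by at most $2e^{-m}+\max_j\|S_j*\nu\|_1$. A real demonstration requires $t<T$, which has auxiliary probability at most $\Pr(\Delta<H+T)$.

The two runs can thus be coupled to agree for $E$ episodes with probability at least $1-E\chi$. Taking $E=\lfloor1/(2\chi)\rfloor$ gives at least $E/2\ge1/(8\chi)$ expected interventions.

Finally, present $\lfloor\ln N/(T\ln K)\rfloor$ disjoint copies in turn, with independent secrets. The product class has at most $N$ policies. The bound applies to each copy conditionally on the earlier ones, and there are at least $\ln N/(2T\ln K)$ copies. ∎

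## D Proof of Theorem 4.2

**Upper bound.** Lemma E.3 gives the term $2/p$. For the other term, take $g,A,F,G$ from Lemma D.1 below. Run block exploration from uniform $w$ with $\delta=1/(28A\sigma gK)$.

After each intervention, put $y=t+H-\mu_0$ and
$$X(\pi)=\sum_b(1-\rho_b(\pi))G(y-bg)+2A\sum_{b:\,|y-bg|\le2\sigma+g}\rho_b^{\rm p}(\pi).$$
The second sum has at most $7\sigma$ terms. Lemma E.1(i) gives $\mathbb E_wX\le1/2$ and
$$|X|\le U:=R(\|G\|_1+14A\sigma).$$
Update $w$ as in Lemma E.2.

Given $\mathcal F_\tau$, the first sum has mean $\langle\xi_\pi,F\rangle$ by Lemma E.1(ii). With probability at least $1/2$, we have $|\Delta-\mu_0|\le2\sigma$, and the second sum includes the block containing $\tau$. Lemma E.1(iii) now gives $\mathbb E[X(\pi_h)\mid\mathcal F_\tau]\ge1$.

Taking expectations in Lemma E.2 bounds the expected number of interventions by $22U^2\ln N$. Since $\ell_+\le\sqrt{2\sigma}$, we have $\ln U\le C\ell_+\ln^2(K\sigma)$.

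**Lower bound.** Put $\ell=\min\{\ell_-,\ln(1/p)\}$, and first suppose $\ell\ge22$. Then $p\le e^{-\ell}$ and $|\hat\nu|\le e^{-\ell}$ on $[\ell^{-2},\pi]$. We apply Lemma C.4 with $g=m=\lfloor\ell/22\rfloor$ and $T=32m^3$.

We first bound the probability of a demonstration. Fix an integer $x\in(H,H+T)$ and interpolate at $x$ from the nodes $x_i=H-iT/m$, $0\le i\le m$. The Lagrange coefficients satisfy
$$\sum_i|\lambda_i|\le\sum_i\frac{(2m)^m}{i!(m-i)!}\le(4e)^m\le e^{3m}.$$
Let $S=\mathbb 1_x-\sum_i\lambda_i\mathbb 1_{x_i}$. For $|\omega|\le\ell^{-2}$, Lemma E.6 gives
$$|\hat S(\omega)|\le(64em^2/\ell^2)^{m+1}\le e^{-m}.$$
At the other frequencies, $|\hat S\hat\nu|\le(1+e^{3m})e^{-\ell}\le e^{-m}$. Parseval's identity gives $|\langle S,\nu\rangle|\le e^{-m}$. Since $\nu(x_i)\le p$, it follows that $\nu(x)\le2e^{-m}$. Hence
$$\Pr(\Delta<H+T)\le3Te^{-m}.$$

Next, $h=S_j*\nu$ satisfies $\|h\|_\infty\le\sup|\hat S_j\hat\nu|\le e^{-m}$ and $\sum_x|x-\mu_0||h(x)|\le3(\sigma+T)$. Splitting the sum at $|x-\mu_0|=e^{m/2}$ gives
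$$\|h\|_1\le3(1+\sigma+T)e^{-m/2}.$$
Thus $\chi\le C\sigma m^3e^{-m/2}$. If $\chi\le1/2$, Lemma C.4 gives the claim.

If $\chi>1/2$ or $\ell<22$, the claimed lower bound is at most $1/4$ for suitable $c,C$. It then follows from $M_\nu(N)\ge\lfloor\log_2N\rfloor/2$. To see this last bound, use one-step episodes with independent secret bits and reject every wrong action. ∎

**Lemma D.1 (Credit Kernel for a Known Law).** *Let $\ell=\ell_+$ and $g=\lfloor\ell\rfloor$. There is $G:\mathbb Z\to\mathbb R$ with $\|G\|_1\le\sigma\exp(C\ell\ln^2(2\ell))$ such that $F(x)=\mathbb E\,G(x+\Delta-\mu_0)$, restricted to $x\ge0$, is a target with bound $A\le(2\ell)^C$.*

*Proof Sketch.* We build a target using only frequencies where $\hat\nu$ is not small, and then deconvolve. The target may be large at negative arguments, where every hidden profile vanishes.

*Proof.* Put $\theta=\ell^{-2}$, $a=C_1\ln(2\ell)$ and $r=16a^2/(\theta^2g)$, where $C_1$ is a large constant. Then $r\ge4g$. Define the Chebyshev-type window
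$$W(x)=\cosh\Big(\frac\theta4\sqrt{(2g-x)(2r-2g+x)}\Big),$$
and let
$$F(x)=4(g-x)W(x)^2\Big(\frac{\sin(\theta x/8)}{\theta x/8}\Big)^4.$$
The function $F$ is entire of exponential type at most $\theta$, and $F\le0$ on $[g,\infty)$. We have $|W|\le e^{\theta r/4}\le e^{8a^2\ell}$ on $\mathbb R$, and $|W|\le1$ on $[2g,\infty)$.

Fix $0\le x<g$. By concavity, the square root in $W$ decreases between $x$ and $x+g$ by at least
$$\sqrt{4rg-4g^2}-\sqrt{2rg-g^2}\ge0.3\sqrt{rg}.$$
Thus $e^{2a}\ge W(x)\ge\frac12e^{0.3a}W(x+g)$, and $W(x+g)\ge1$. For large $C_1$, this gives
$$F(x)\ge2W(x)^2,\qquad\sum_{k\ge1}|F(x+kg)|\le C\theta^{-2}W(x+g)^2\le W(x)^2.$$
So $F$ is a target with bound $A=4ge^{4a}$.

We also have $\sum_{x\in\mathbb Z}(1+|x|)|F(x)|\le C\theta^{-3}e^{16a^2\ell}$. Hence $\hat F$ is continuously differentiable. By the Paley–Wiener theorem and Poisson summation, it vanishes for $\theta\le|\omega|\le\pi$.

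Set $\hat G(\omega)=\hat F(\omega)/\mathbb Ee^{-i\omega(\Delta-\mu_0)}$ on $[-\theta,\theta]$, and zero on the rest of the circle. On that band, the denominator has modulus at least $e^{-\ell}$ and derivative bounded by $\sigma$. Thus $\hat G$ is continuously differentiable, and $G$ is real with $\mathbb E\,G(x+\Delta-\mu_0)=F(x)$. Cauchy–Schwarz and Parseval give
$$\|G\|_1\le\sup|\hat G|+2\sup|\hat G'|\le C\sigma e^{2\ell}\theta^{-3}e^{16a^2\ell}.\qquad∎$$

**Calculations for Section 5.** For the Poisson law, $|\hat\nu(\omega)|=e^{-\mu(1-\cos\omega)}$, so $\ell_-=\ell_+=\Theta(\mu^{1/5})$. The Chernoff bound and Stirling's formula give $\ln(1/p)=\Theta((\mu-H)^2/\mu)$ in the stated range.

The inverse Gaussian variable $Z$ has density $(2\pi z^3)^{-1/2}e^{-(z-1)^2/(2z)}$. Thus $\ln(1/p)=\Theta(\mu/H)$ for $1\le H\le\mu$, and $p=0$ for $H=0$.

Its characteristic function is $\varphi(\omega)=\exp(1-\sqrt{1-2i\omega})$, whose modulus lies between $e^{-\sqrt{|\omega|}}$ and $e^{1-\sqrt{|\omega|}}$. Poisson summation gives, on $[0,\pi]$,
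$$|\hat\nu(\omega)|=\frac{\sin(\omega/2)}{\omega/2}\,|\varphi(\mu\omega)|+O(e^{-\sqrt\mu}).$$
For large $\mu$, it follows that $\ell_-\ge\mu^{1/4}/2$ and $\ell_+\le2\mu^{1/4}$.

## E Technical Lemmas

**Lemma E.1 (Block Scores).**

*(i) Scores lie in $[0,R]$ and always have $w$-average $1$. Moreover, $\mathbb E_w\xi_\pi=0$, $\mathbb E_w\rho_b^*\le2g$ and $\mathbb E_w\rho_b^{\rm p}\le gK\delta$.*

*(ii) $\mathbb E[z_\pi\mid\mathcal F_\tau,\Delta]=\xi_\pi*\mathbb 1_{\Delta-H}$.*

*(iii) Let block $b_0$ contain $\tau$. Then $\rho_{b_0}^{\rm p}(\pi_h)$ is determined by $\mathcal F_\tau$, and every target $f$ with bound $A$ satisfies*
$$\langle\xi_{\pi_h},f\rangle+A\rho_{b_0}^{\rm p}(\pi_h)\ge1.$$

*Proof.* (i) Some action remains because $\delta\le1/K$, and each remaining action has probability at least $\delta$. This bounds the scores by $R$.

Active policies share one score, and $w(V_a)/\pi_n(a)$ equals the active weight left after parking. So each step preserves the $w$-average of the scores. The claims about $\xi_\pi$ and $\rho_b^*$ follow, since $\rho_b^*$ is a maximum of at most $g+1$ scores. Each step parks at most a fraction $K\delta$ of the active weighted score, which gives the last claim.

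(ii) An active policy that is not parked has its score multiplied by $1/\pi_n(a)$ with probability $\pi_n(a)$, and by $0$ otherwise. Thus every score is a bounded martingale. Given $\mathcal F_\tau$ and $\Delta$, planning stops at step $\tau+\Delta$ or at the end of the episode. Hence $\mathbb E[\rho_b\mid\mathcal F_\tau,\Delta]=\rho_b^\tau$, which equals $1$ when $bg>\tau$.

(iii) We have $a_\tau\ne\pi_h(s_\tau)$. After step $\tau$, the policy $\pi_h$ is therefore parked or has score zero, so $\rho_{b_0}^\tau(\pi_h)=\rho_{b_0}^{\rm p}(\pi_h)$.

Put $x=\tau-b_0g$. At each $x+kg$ with $k\ge1$, we have $\xi_{\pi_h}\le1$ and $f\le0$. Consequently,
$$\langle\xi_{\pi_h},f\rangle\ge\sum_{k\ge0}f(x+kg)-\rho_{b_0}^{\rm p}(\pi_h)f(x)\ge1-A\rho_{b_0}^{\rm p}(\pi_h).\qquad∎$$

**Lemma E.2 (Multiplicative Updates).** *Start from uniform $w$. In each round, multiply $w(\pi)$ by $1+X(\pi)/(8U^2)$ and normalize, where $|X|\le U$ and $U\ge1$. Then*
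$$\sum_{\rm rounds}\big(X(\pi_h)-\mathbb E_wX-\tfrac18\big)\le8U^2\ln N.$$

*Proof.* For $|x|\le1/2$, we have $x-x^2\le\ln(1+x)\le x$. So each round changes $\ln w(\pi_h)$ by at least its summand divided by $8U^2$. This logarithm starts at $-\ln N$ or higher and never exceeds $0$. ∎

**Lemma E.3 (Timely Interventions).** *Following the plurality of the policies consistent with all demonstrations incurs at most $p^{-1}\log_2N$ expected interventions.*

*Proof.* A timely demonstration starts on the planned trajectory no later than step $\tau$. It follows the plan until the first disagreement, which occurs by step $\tau$. The demonstrated action there differs from the plurality, so at most half of the consistent policies survive.

There are thus at most $\log_2N$ timely interventions. Given its alarm, each intervention is timely with probability $p$. ∎

**Lemma E.4 (Stability of One-Sided Deconvolution).** *Let $0<\theta\le\min\{1,u/2\}$, and let $\nu'$ be a law on $\{0,\dots,d\}$. If $\|h\|\le1$ and $|\mathcal Lh(u)|\ge\alpha>0$, then*
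$$\|h*\nu'\|\ge\exp\Big(-\frac{\pi u}\theta\ln\frac1\alpha-2\pi\theta d\Big).$$

*Proof.* Let $\Phi$ be analytic in the unit disc, continuous on its closure and bounded by $1$. For $|\omega|\le\theta\le a$, the Poisson kernel at $e^{-a}$ satisfies
$$\frac{\sinh a}{\cosh a-\cos\omega}\ge\frac{\sinh a}{2(\cosh a-1)}\ge\frac1a.$$
Subharmonicity of $\ln|\Phi|$ therefore gives
$$\frac1{2\theta}\int_{-\theta}^\theta\ln\frac1{|\Phi(e^{i\omega})|}\,d\omega\le\frac{\pi a}\theta\ln\frac1{|\Phi(e^{-a})|}.$$
Apply this to $\Phi_1(z)=\sum_xh(x)(e^{-\theta}z)^x$ with $a=u-\theta$. Apply it also to $\Phi_2(z)=\sum_x\nu'(x)(e^{-\theta}z)^x$ with $a=\theta$, using $\Phi_2(e^{-\theta})\ge e^{-2\theta d}$. Adding the two bounds proves the claim, because $|\Phi_1\Phi_2|\le\|h*\nu'\|$ on the circle. ∎

**Lemma E.5 (Cross Relation).** *With the parameters of Appendix A, any two explanations $(\nu_1,\phi_1,\psi_1)$ and $(\nu_2,\phi_2,\psi_2)$ of the same pair satisfy*
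$$|\mathcal L\phi_1\,\mathcal L\psi_2-\mathcal L\phi_2\,\mathcal L\psi_1|\le\epsilon\quad\text{on }[u_0,2u_0].$$

*Proof.* Put $h=(\phi_1*\psi_2-\phi_2*\psi_1)/2$, so $\|h\|\le1$. Commutativity of convolution gives
$$2h*\nu_1=\psi_2*(\phi_1*\nu_1-\phi_2*\nu_2)-\phi_2*(\psi_1*\nu_1-\psi_2*\nu_2).$$
Each bracket has norm at most $2\eta$, so $\|h*\nu_1\|\le2\eta$. If $|\mathcal Lh(u)|\ge\epsilon/2$, Lemma E.4 would give $\|h*\nu_1\|\ge3\eta$, a contradiction. ∎

**Lemma E.6 (Interpolation Error).** *Let $\lambda_0,\dots,\lambda_m$ be the values at $x$ of the Lagrange basis for distinct nodes $x_0,\dots,x_m$. Then*
$$\Big|e^{i\omega x}-\sum_k\lambda_ke^{i\omega x_k}\Big|\le\frac{|\omega|^{m+1}}{(m+1)!}\prod_k|x-x_k|.$$

*Proof.* The error equals $\prod_k(x-x_k)$ times a divided difference of $y\mapsto e^{i\omega y}$ of order $m+1$. By the Hermite–Genocchi formula, that difference is an integral of the $(m+1)$st derivative over a simplex of volume $1/(m+1)!$. The derivative has modulus $|\omega|^{m+1}$. ∎
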